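# A Pathwise Proof of Weak Convergence for the LMS Algorithm with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerencsér, Csáji and Sabanis found the diffusion limit of the LMS algorithm with gain $c\lambda^2$ and momentum $1-\lambda$, as $\lambda\to0$. The signals are stationary and ergodic, the regressor covariance is non-singular, and the noise satisfies an invariance principle. We prove their theorem by one summation by parts, without stochastic approximation theory and without their approximation hypothesis CW. We also show that their accompanying covariance formula holds exactly when the regressor and noise covariances commute, and give the formula for the general case.

## 1. Introduction

The least mean square (LMS) algorithm is stochastic gradient descent for linear filtering, and it is often combined with Polyak's momentum [2]. Yuan, Ying and Sayed [3] compared LMS with and without momentum for independent observations.

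Gerencsér, Csáji and Sabanis [1] treated dependent signals. Their main result, [1, Theorem 2], is that the normalized error converges weakly to a linear diffusion. They pass to an auxiliary recursion, assume that this changes the error negligibly (condition CW), and apply the weak convergence theory of fixed-gain stochastic approximation (SA), for which see [4, 5]. I know of no other proof. Later work treats different settings: independent data with decreasing gains [6] or fixed momentum [7], and stability and tracking bounds [8].

The proof given here rests on one observation. **The random matrix $x_nx_n^{\mathrm T}$ acts only on the position of the algorithm, and with momentum the position is the integral of another state variable.** The total variation of the position error is therefore controlled by the supremum of the state error. A single summation by parts then replaces the random matrix by its mean.

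This gives a deterministic inequality (Lemma 1), which replaces the auxiliary recursion, CW and the general SA theorem. It needs no truncation, moment estimates, time blocks or products of random matrices. Probability enters afterwards, through the ergodic theorem, the mapping theorem and Slutsky's lemma.

The coordinates come from [3] and the scaling from [1]. Summation by parts, and viewing an error process as a continuous image of the noise, are standard devices in SA; see, e.g., [9] for background. The contribution is to notice that with momentum these two devices suffice.

The covariance comparison [1, Theorem 3] is **false as stated**. We prove it when the regressor and noise covariances commute, show that this condition is necessary, and give a counterexample. The correct covariance expression is not new: it appears for independent data and decreasing gains in [6, Theorem 3.5]. A related fixed-gain equation is in [10, Theorem 2].

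## 2. The Optimal Filter and Momentum LMS

- **[C0]** The process $\{(x_n,y_n)\}$ in $\mathbb R^d\times\mathbb R$ is strictly stationary and ergodic, and $R_n\doteq x_nx_n^{\mathrm T}$ and $x_ny_n$ are integrable.
- **[C1]** The matrix $R\doteq\mathbb E[R_n]$ is non-singular.

The optimal filter is $\theta^*\doteq R^{-1}\mathbb E[x_ny_n]$. Starting from a fixed non-random $\theta_{-1}=\theta_0$, Momentum LMS is
$$\theta_{n+1}=\theta_n+\mu\,x_{n+1}(y_{n+1}-x_{n+1}^{\mathrm T}\theta_n)+\gamma(\theta_n-\theta_{n-1}).$$
Throughout, $\mu=c\lambda^2$ and $\gamma=1-\lambda$, with $c>0$ fixed and $0<\lambda<1$. Define the estimation error and the centered correction term by
$$\Delta_n\doteq\theta_n-\theta^*,\qquad \xi_n(z)\doteq x_n(y_n-x_n^{\mathrm T}\theta^*)-(R_n-R)z .$$

## 3. State-Space Dynamics

Superscripts $(1)$ and $(2)$ denote the two halves of a vector in $\mathbb R^{2d}$. Introduce the velocity and the state
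$$p_n\doteq\frac{\Delta_n-\Delta_{n-1}}{\lambda},\qquad U_n\doteq\begin{bmatrix}\Delta_{n-1}+p_n\\ p_n\end{bmatrix}.$$
This is the transformed state $\bar U_n$ of [1]. Its initial value $U_0=(\Delta_0,0)$ does not depend on $\lambda$.

The algorithm reads $p_{n+1}=\gamma p_n+c\lambda(\xi_{n+1}(\Delta_n)-R\Delta_n)$. Since $\Delta_n=U_n^{(1)}-\gamma U_n^{(2)}$, we obtain
$$U_{n+1}=U_n+\lambda B_\lambda U_n+\lambda J\xi_{n+1}(\Delta_n),\tag{1}$$
where
$$B_\lambda\doteq\begin{bmatrix}-cR&c(1-\lambda)R\\-cR&c(1-\lambda)R-I\end{bmatrix},\qquad J\doteq c\begin{bmatrix}I\\I\end{bmatrix}.$$
We write $B\doteq B_0$, which is the matrix $\bar B_*$ of [1].

## 4. The Associated ODE and the Noise

The limiting ODE $\dot u=Bu$ has the solution $u_t\doteq e^{tB}U_0$. Its position $\delta_t\doteq u_t^{(1)}-u_t^{(2)}$ satisfies
$$\delta_0=\Delta_0,\qquad \dot\delta_t=u_t^{(2)}.\tag{2}$$
With $[\cdot]$ denoting the integer part, the normalized error and noise processes are
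$$V^\lambda_t\doteq\frac{U_{[t/\lambda]}-u_t}{\sqrt\lambda},\qquad L^\lambda_t\doteq\sqrt\lambda\sum_{k=0}^{[t/\lambda]-1}J\xi_{k+1}(\delta_{\lambda k}).$$
Weak convergence of processes, written $\Rightarrow$, refers to the Skorokhod space on $[0,\infty)$.

- **[C3′]** The series $S(z)\doteq\sum_{k\in\mathbb Z}\mathbb E[\xi_k(z)\xi_0(z)^{\mathrm T}]$ converges for each $z$. As $\lambda\to0$, we have $L^\lambda\Rightarrow L$, a zero-mean Brownian motion with local covariances $\bar S_t\doteq JS(\delta_t)J^{\mathrm T}$.

This is the condition of [1], whose summands are $J\xi_k(\delta_{\lambda k})$. By stationarity, shifting the data by one index does not change the law of the process.

In [1] the error is centered at the $\lambda$-dependent ODE and stopped on leaving a domain $D$. With step $m$ corresponding to ODE time $\lambda m$, that process is
$$\bar V_t^\lambda\doteq\frac{U_m-e^{\lambda mB_\lambda}U_0}{\sqrt\lambda},\qquad m=[t/\lambda]\wedge\tau,\qquad \tau\doteq\inf\{n:U_n\notin D\}.$$
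Only this stopped version needs the next condition.

- **[C2′]** The set $D$ is the interior of a compact set, and $u_t\in D$ for all $t\ge0$.

## 5. A Pathwise Bound for the ODE Error

Fix $T>0$ and let $\|f\|\doteq\sup_{t\le T}|f_t|$, where $|\cdot|$ is the Euclidean or operator norm. For a càdlàg path $f$, the equation $z_t=f_t+B\int_0^tz_s\,ds$ has the unique locally bounded solution
$$(\Psi f)_t\doteq f_t+\int_0^tBe^{(t-s)B}f_s\,ds .$$
The map $\Psi$ is linear, and
$$\|\Psi f\|\le e^{T|B|}\|f\|.\tag{3}$$
Finally, put
$$G_n\doteq\sum_{k=1}^n(R_k-R),\qquad \eta_\lambda\doteq\sqrt\lambda+\lambda\max_{n\le T/\lambda}|G_n|.$$

> **Lemma 1: Pathwise Approximation.** There is a constant $K$, depending only on $T,c,R,\Delta_0$, such that for every realization of the data and every $\lambda\in(0,1)$ with $K\eta_\lambda\le1/2$,
> $$\|V^\lambda-\Psi L^\lambda\|\le2K\eta_\lambda\,\big(1+\|\Psi L^\lambda\|\big).$$

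*Proof.* The constants $C$, and those implicit in $O(\cdot)$, depend only on $T,c,R,\Delta_0$. Let $\varepsilon_k\doteq\Delta_k-\delta_{\lambda k}$ be the position error, so that
$$\xi_{k+1}(\Delta_k)=\xi_{k+1}(\delta_{\lambda k})-(R_{k+1}-R)\varepsilon_k .$$
Take $t\le T$ and $n=[t/\lambda]$. Sum (1) over $k<n$, subtract $u_t=U_0+B\int_0^tu_s\,ds$, and divide by $\sqrt\lambda$. This gives
$$V_t^\lambda=L_t^\lambda+a_t-Jb_t+B\int_0^tV_s^\lambda\,ds,\tag{4}$$
where
$$a_t\doteq\frac1{\sqrt\lambda}\left(B_\lambda\int_0^{\lambda n}U_{[s/\lambda]}\,ds-B\int_0^tU_{[s/\lambda]}\,ds\right),\qquad b_t\doteq\sqrt\lambda\sum_{k=0}^{n-1}(R_{k+1}-R)\varepsilon_k .$$
We have $|B_\lambda-B|\le C\lambda$, $\;0\le t-\lambda n<\lambda$ and $|U_{[s/\lambda]}|\le\|u\|+\|V^\lambda\|$. Hence
$$|a_t|\le C\sqrt\lambda\,(1+\|V^\lambda\|).$$

By (2) and Taylor's formula, $\varepsilon_0=0$ and, for $1\le j\le n$,
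$$\varepsilon_j-\varepsilon_{j-1}=\lambda\big(p_j-u^{(2)}_{\lambda j}\big)+O(\lambda^2)=\lambda^{3/2}\,(V^\lambda_{\lambda j})^{(2)}+O(\lambda^2).\tag{5}$$
Summation by parts therefore yields
$$|b_t|=\sqrt\lambda\,\bigg|\sum_{j=1}^{n-1}(G_n-G_j)(\varepsilon_j-\varepsilon_{j-1})\bigg|
\le\sqrt\lambda\cdot\frac T\lambda\cdot\frac{2\eta_\lambda}{\lambda}\cdot C\lambda^{3/2}(1+\|V^\lambda\|)
=2CT\eta_\lambda(1+\|V^\lambda\|).$$

Equation (4) says that $V^\lambda-\Psi L^\lambda=\Psi(a-Jb)$. By (3) and the two bounds above, there is a $K$ such that
$$\|V^\lambda-\Psi L^\lambda\|\le K\eta_\lambda(1+\|V^\lambda\|)\le K\eta_\lambda(1+\|\Psi L^\lambda\|)+K\eta_\lambda\|V^\lambda-\Psi L^\lambda\|.$$
These norms are finite, since only finitely many iterates are involved. When $K\eta_\lambda\le1/2$, the last term can be absorbed into the left side. ∎

Momentum is used in (5). For plain LMS with gain $\lambda$, those increments would be of order $\lambda$ rather than $\lambda^{3/2}$, which is too large for this argument.

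## 6. Weak Convergence

We use two standard facts [11, Theorems 2.7 and 3.1]. The *mapping theorem* says that weak convergence is preserved by a measurable map that is almost surely continuous at the limit. *Slutsky's lemma* says that it is preserved by perturbations whose size tends to zero in probability.

> **Theorem 1: Diffusion Limit of Momentum LMS.** Assume C0, C1 and C3′. Then $V^\lambda\Rightarrow Z$ as $\lambda\to0$, where
> $$dZ_t=BZ_t\,dt+\bar S_t^{1/2}\,dW_t,\qquad Z_0=0,$$
> and $W$ is a standard Brownian motion in $\mathbb R^{2d}$. If C2′ also holds, then $\bar V^\lambda\Rightarrow Z$.

The second assertion is [1, Theorem 2] without the hypothesis CW.

*Proof.* Skorokhod convergence to a continuous path is locally uniform, so by (3) the map $\Psi$ is continuous at every continuous path. By C3′ and the mapping theorem, $\Psi L^\lambda\Rightarrow\Psi L$, and $\Psi L$ has the law of $Z$ by the definition of $\Psi$. In particular, for each $T$, the norm $\|\Psi L^\lambda\|$ is bounded in probability as $\lambda\to0$.

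Birkhoff's ergodic theorem gives $G_n/n\to0$ almost surely, and hence $\eta_\lambda\to0$ almost surely. By Lemma 1, $\|V^\lambda-\Psi L^\lambda\|\to0$ in probability for each $T$. Slutsky's lemma gives $V^\lambda\Rightarrow Z$.

Under C2′, the compact set $\{u_t:t\le T\}$ is at positive distance from the complement of $D$. Since $\sqrt\lambda\,\|V^\lambda\|\to0$ in probability, $\mathbb P(\tau\le T/\lambda)\to0$. On the event $\{\tau>T/\lambda\}$,
$$\|\bar V^\lambda-V^\lambda\|=\lambda^{-1/2}\sup_{t\le T}\big|\big(e^{\lambda[t/\lambda]B_\lambda}-e^{tB}\big)U_0\big|=O(\sqrt\lambda).$$
Thus $\bar V^\lambda\Rightarrow Z$ as well. ∎

**Remark (CW follows from C0, C1, C2′ and C3′).** The auxiliary process $U^*$ of [1] obeys (1) with $B$ in place of $B_\lambda$ and $\Delta_n^*\doteq U_n^{*(1)}-U_n^{*(2)}$ in place of $\Delta_n$. It starts at $U_0$ and is stopped on leaving a larger domain. Condition CW asks that its normalized error and $\bar V^\lambda$ differ by a process converging weakly to zero.

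Since $\Delta_j^*-\Delta_{j-1}^*=\lambda U_{j-1}^{*(2)}$, equation (5) holds for $U^*$ with $j-1$ in place of $j$ on the right. The proofs above then apply with the same $L^\lambda$. On $[0,T]$, both normalized errors differ from $\Psi L^\lambda$ by terms tending uniformly to zero in probability, which is CW.

## 7. The Lyapunov Equation

Put $q_t\doteq Z_t^{(1)}-Z_t^{(2)}$. Since $\Delta_n=U_n^{(1)}-U_n^{(2)}+\lambda U_n^{(2)}$, Theorem 1 shows that $q$ is the weak limit of the normalized coefficient error $\lambda^{-1/2}(\Delta_{[t/\lambda]}-\delta_t)$.

Write $S\doteq S(0)$. Matrix entries below refer to an orthonormal eigenbasis of $R$, with eigenvalues $r_1,\dots,r_d>0$.

> **Lemma 2: Asymptotic Covariance.** Assume C0, C1 and C3′. As $t\to\infty$, we have $\operatorname{Cov}(q_t)\to X$ and $q_t\Rightarrow\mathcal N(0,X)$, where
> $$X_{ij}=\frac{c\,S_{ij}}{r_i+r_j+\frac c2(r_i-r_j)^2}.\tag{6}$$

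*Proof.* In the coordinates $(q,Z^{(2)})$, the matrices $B$ and $J$ become
$$F\doteq\begin{bmatrix}0&I\\-cR&-I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0\\cI\end{bmatrix}.$$
The eigenvalues of $F$ solve $s^2+s+cr_i=0$, so they have negative real parts. In particular, $\delta_t\to0$. The function $S(\cdot)$ is a pointwise limit of polynomials of degree at most two, so it is such a polynomial and is continuous.

The vector $(q_t,Z_t^{(2)})$ is centered Gaussian with covariance
$$\int_0^te^{sF}\operatorname{diag}\big(0,c^2S(\delta_{t-s})\big)\,e^{sF^{\mathrm T}}ds .$$
By dominated convergence, this tends to the solution $\Sigma$ of $F\Sigma+\Sigma F^{\mathrm T}+\operatorname{diag}(0,c^2S)=0$. For $\Sigma=\begin{bmatrix}X&Y\\Y^{\mathrm T}&Q\end{bmatrix}$, the blocks of this equation are
$$Y+Y^{\mathrm T}=0,\qquad Q=Y+cXR,\qquad 2Q+c(RY+Y^{\mathrm T}R)=c^2S .$$
The symmetric and antisymmetric parts of the middle equation give $Q=\frac c2(RX+XR)$ and $Y=\frac c2(RX-XR)$. The last equation then becomes
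$$RX+XR+\tfrac c2\,(R^2X-2RXR+XR^2)=cS,$$
which is (6). ∎

## 8. Comparison with Plain LMS

The diffusion limit of plain LMS has drift matrix $-R$, and its asymptotic covariance $P_0$ is determined by $RP_0+P_0R=S$. The conclusion of [1, Theorem 3] is that $X=cP_0$.

> **Theorem 2: When the Covariances Agree.** Assume C0, C1 and C3′. Then $X=cP_0$ if and only if $RS=SR$. Whether or not they commute,
> $$\operatorname{tr}X=c\operatorname{tr}P_0\qquad\text{and}\qquad\operatorname{tr}(RX)=c\operatorname{tr}(RP_0).$$

*Proof.* We have $(P_0)_{ij}=S_{ij}/(r_i+r_j)$. By (6), $X_{ij}=c(P_0)_{ij}$ exactly when $(r_i-r_j)S_{ij}=0$, that is, when $(RS-SR)_{ij}=0$. This always holds for $i=j$, which gives the trace identities. ∎

The matrices commute when $d=1$. They also commute when the residual $y_n-x_n^{\mathrm T}\theta^*$ is zero-mean white noise independent of the regressor process, since $S$ is then a multiple of $R$. In general, substituting the matrix $\bar P$ proposed in [1] into its Lyapunov equation leaves the lower left block $\frac{c^2}2(P_0R-RP_0)$.

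**Counterexample.** Let all $\alpha_n,\beta_n$ be independent uniform signs, and take
$$x_n=(1,2\alpha_n)^{\mathrm T},\qquad y_n=(1+\alpha_n)\beta_n,\qquad \theta_0=0,\qquad c=1 .$$
Then $\theta^*=0$ and
$$R=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad S=\begin{bmatrix}2&4\\4&8\end{bmatrix},\quad P_0=\begin{bmatrix}1&4/5\\4/5&1\end{bmatrix},\quad X=\begin{bmatrix}1&8/19\\8/19&1\end{bmatrix}.$$

All hypotheses of [1, Theorem 3] hold. The ODE solutions vanish, so balls around the origin serve as truncation domains. The invariance principles for both algorithms reduce to Donsker's theorem, and CW holds by the remark in Section 6.

The remaining hypothesis is that weak convergence carries over to $t\to\infty$. To check it, use the norm $|z|_M^2=z^{\mathrm T}Mz$, where $M\succ0$ solves $B^{\mathrm T}M+MB=-I$. The data are bounded and independent, so the noise in (1) is conditionally centered. Expanding the square gives, for some $\kappa>0$ and all small $\lambda$,
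$$\mathbb E|U_{n+1}|_M^2\le(1-\kappa\lambda)\,\mathbb E|U_n|_M^2+C\lambda^2 .$$
Hence $\mathbb E|U_n|^2=O(\lambda)$ uniformly in $n$. The difference of two adapted solutions satisfies the same inequality without the term $C\lambda^2$.

Now restart a copy $U'$ from zero at step $n-[T/\lambda]\geq 0$. Then $\lambda^{-1}\mathbb E|U_n-U_n'|^2\le C'e^{-\kappa T}$, with $C'$ independent of $n,\lambda,T$, and $\lambda^{-1/2}U_n'$ has the law of $V_T^\lambda$. Letting $\lambda\to0$ and then $T\to\infty$ shows that $\lambda^{-1/2}\Delta_n\Rightarrow\mathcal N(0,X)$ whenever $\lambda\to0$ and $\lambda n\to\infty$. For plain LMS, the same argument applied to its classical finite-horizon limit gives $\mathcal N(0,P_0)$.

## 9. Summary

- With momentum, the random regressor matrix acts only on an integrated variable, so one summation by parts averages it out.
- Under C0, C1 and C3′, this proves the diffusion limit without truncation. Adding C2′ gives the stopped version of [1], and CW becomes a consequence.
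- Under the same conditions, the asymptotic covariance of the coefficient error in the diffusion limit is (6). It equals $cP_0$ exactly when $R$ and $S$ commute, and its trace always equals $c\operatorname{tr}P_0$.

## References

1. L. Gerencsér, B. Cs. Csáji and S. Sabanis. Asymptotic analysis of the LMS algorithm with momentum. *57th IEEE Conference on Decision and Control*, 2018. Statements and numbering refer to the authors' conference slides.
2. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.
3. K. Yuan, B. Ying and A. H. Sayed. On the influence of momentum acceleration on online learning. *Journal of Machine Learning Research* 17(192), 2016.
4. H. J. Kushner and A. Shwartz. Weak convergence and asymptotic properties of adaptive filters with constant gains. *IEEE Transactions on Information Theory* 30, 1984.
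5. J. A. Bucklew, T. G. Kurtz and W. A. Sethares. Weak convergence and local stability properties of fixed step size recursive algorithms. *IEEE Transactions on Information Theory* 39, 1993.
6. A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002.
7. Y. Lee, J. Zummo and W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.
8. Y. Jin, X. Zheng and L. Guo. Momentum LMS theory beyond stationarity: stability, tracking, and regret. arXiv:2602.11995.
9. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
10. K. Liu, L. Ziyin and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.
11. P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.
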